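# The Regret–Communication Trade-off of Federated Learning with a Moving Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ clients that track the minimizer of a changing, strongly convex function on $\mathbb R^d$ from noisy gradients, and that communicate through a server. We determine the minimax cumulative regret, up to logarithmic factors, under simultaneous budgets on uplink bits, downlink bits and communication rounds. The lower bound covers all interactive and event-triggered protocols. The matching algorithm does not know how far the minimizer moves. Bits and rounds turn out to be different resources: to match a centralized learner, the number of rounds must exceed the number of vectors a client needs to upload by a factor of $1+M/\sqrt d$. We also show that the possibility of a single unannounced change raises the number of rounds needed for optimal logarithmic regret to a power of the horizon, and we find the exponent.

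## I. Introduction

We ask how much communication a group of clients needs in order to learn online as well as a single learner holding all of their data. At every time step, each client chooses a point, pays its excess loss, and observes a noisy gradient there.

Salgia, Gabay, Zhao and Cohen [1] proposed judging such a system by its cumulative regret and by the total number of bits it transmits. They argued that the frequency and the size of messages should be designed together. For a fixed objective, their algorithm CEAL has logarithmic regret and uses $O(d\log(MT))$ bits over a horizon $T$. They left lower bounds on this cost open.

When the objective is fixed, clients can pause for longer and longer between messages. When it can change, they cannot. Communication is then needed both to learn where the optimum has gone and to notice that it has moved. We characterize the cost of both tasks.

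### A. Main Results

Suppose the minimizer stays in a ball of radius $D$ and travels a total distance of at most $V$. Let $\sigma^2$ be the noise level, and put
$$S=(MTV^2/\sigma^2)^{1/3},\qquad \Gamma=V\min\{V,D\}.$$
Allow $B_u$ uplink bits per client on average, $B_d$ broadcast bits, and $K$ rounds. We prove that the minimax regret is
$$R^*=\tilde\Theta\big(M\Gamma+\sigma^2S\,\Phi\big),\tag{1}$$
where
$$\Phi=\min\left\{M^{2/3},\ 1+\sqrt{\frac{dS}{B_u}}+\Big(\frac{dS}{B_d}\Big)^2+\Big(\frac SK\Big)^2+\sqrt{\frac{MS}{K\sqrt d}}\right\}.$$
The term $M\Gamma$ is the cost of seeing each change one step late. The term $\sigma^2S$ is the centralized regret, and $\Phi$ is the price of limited communication. Clients that never communicate pay $\Phi=M^{2/3}$.

Suppose that $\sigma^2S\ge M\Gamma$ and that $M$ exceeds the hidden logarithmic factors. Then, up to those factors, the centralized regret is attainable if and only if
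$$B_u\ge dS,\qquad B_d\ge dS,\qquad K\ge S\,(1+M/\sqrt d).$$
This has three consequences.

- **The links are not symmetric.** Cutting the uplink budget by a factor $a$ multiplies the regret by $\sqrt a$. The same cut on the downlink multiplies it by $a^2$. Both effects saturate at $M^{2/3}$.
- **Full participation is wasteful.** If every client uploads $\Omega(d)$ bits in every round, as in CEAL or Minibatch-SGD, the centralized regret costs $1+M/\sqrt d$ times more uplink bits than necessary.
- **Most clients must be silent in a typical round.** When $M\gg d^{3/2}$, a protocol that is optimal in both regret and bits uploads less than one bit per client per round.

The upper bound is attained by an algorithm that we call Multiscale Norm Tracking (MINT). It consults a few clients often and many clients rarely.

We also study the logarithmic-regret regime of [1], with at most one change of the objective. A regret guarantee of $C\log T$ then requires $T^{1-Cd/(M\sigma^2)-o(1)}$ rounds, even on runs in which nothing changes. For a change of known size and direction, this exponent is exact.

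### B. Related Work

For a fixed objective, bit costs are studied in [1], [2], [3] and round complexity in [4]. Static regret with compressed messages is treated in [5], and loss-adaptive synchronization in [6]. Recent work on changing objectives considers temporal heterogeneity [7], sparse block communication [8], and client-specific data windows [9]. We know of no earlier matching bounds on regret against a moving optimum under a total bit budget.

For a single learner, non-stationary stochastic optimization is studied in [10]. Baby and Wang [11] obtained the $T^{1/3}V^{2/3}$ rate for forecasting sequences of bounded variation, using restarts triggered by a multiscale test. MINT combines that idea with the norm test of [1].

The uplink term in (1) has the form known from offline distributed regression [12], [13], and our lower bound for it follows the Fisher information method of [14]. The $\sqrt d$ gap between detection and estimation is classical [15], as is the use of cross inner products to exploit it [16]. The single-change result uses tools from quickest detection [17], [18], which has also been studied in decentralized form [19].

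What is new here is the online attainability of the offline bit rate, the lower bound on event-triggered rounds, the joint optimality in all three budgets, and the single-change exponent.

## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be the closed ball of radius $D$ about the origin. Functions $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are fixed in advance. After rescaling, each is $1$-strongly convex and $\kappa$-smooth. Their minimizers $\theta_t$ lie in $\mathcal X$ and, with $\theta_0=0$, satisfy
$$\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|\le V.$$
The functions may otherwise change arbitrarily.

At time $t$, client $m$ chooses $x_t^m\in\mathcal X$ and observes $\nabla f_t(x_t^m)+\xi_t^m$. The noise vectors are independent and centered. As in [1], they satisfy $\mathbb E e^{\langle u,\xi_t^m\rangle}\le e^{\sigma^2\|u\|^2/(2d)}$ for all $u$. The regret is
$$R(T)=\sum_{m=1}^M\sum_{t=1}^T\big[f_t(x_t^m)-f_t(\theta_t)\big].$$

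Each time step is followed by two communication stages. In a stage, any set of clients may upload nonempty bit strings, after which the server may broadcast one. Every party decides adaptively whether to speak. Silence is free, and shared randomness is allowed. A *round* is a time step after which at least one message is sent.

On every run, an algorithm may use at most $MB_u$ uplink bits in total, $B_d$ broadcast bits, and $K$ rounds. We write $R^*$ for the infimum, over such algorithms, of the worst-case expected regret.

We assume throughout that $T\ge2$, $\sigma\le D$, $\sigma\le V\le TD$, $B_u,B_d>0$, and $K\in\{1,\dots,T\}$. Put
$$L=\lceil 10\log(2MTd\kappa D/\sigma)\rceil,\qquad \Lambda=(\sigma^4V^2T)^{1/3}=\sigma^2SM^{-1/3}.$$
The symbols $\lesssim$ and $\gtrsim$ hide factors that depend only on $\kappa$. The symbol $\tilde\Theta$ also hides powers of $L$.

## III. Algorithm Description

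### A. Basic Structure of MINT

MINT runs in epochs. During an epoch, all clients query the same point $x$. The epoch ends when the server accepts a gradient estimate $\hat g$ and broadcasts it. The clients then move to $\mathrm{Proj}_{\mathcal X}(x-\hat g/\kappa)$.

A large error must be corrected quickly, but a few samples suffice to see it. A small error takes many samples to see, but can be tolerated for longer. MINT therefore monitors the gradient on all time scales at once, using fewer clients on the shorter scales.

### B. The Epoch Lengths

Let $b=O(dL)$ be the bound on message length given in Section III-C. Set
$$r=\frac{\min\{MB_u/b,\ K\sqrt d\}}{8LT},\qquad N=\left\lfloor\frac{\min\{MB_u/b,\ B_d/b,\ K\}}{8L}\right\rfloor .$$
For each $w\in\{1,2,4,\dots\}$, cut the current epoch into consecutive *windows* of length $w$. A window is *long* if $w\ge\sqrt d/r$, and *short* otherwise. Its number of reporting clients and its threshold are
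$$m(w)=\min\{M,\lceil rw\rceil\},\qquad \tau(w)=\max\Big\{\varepsilon,\ \frac{16\kappa L\sigma}{\sqrt{w\,m(w)}}\Big\}.$$
The floor $\varepsilon$ starts at $\varepsilon_1=\sigma/\sqrt T$ and doubles after every $N$ epochs.

*The Norm Monitoring Routine.* Let $G_I^m$ be the mean of the observations of client $m$ over a window $I$ of length $w$. To *poll* $I$, clients $1,\dots,m(w)$ upload $G_I^m$, and the server forms their average $\hat g_I$. The following happens when $I$ ends.

- If $I$ is long, it is polled on schedule. The server accepts $\hat g_I$ if $\|\hat g_I\|\ge\tau(w)$.
- If $I$ is short, client 1 looks for an earlier window $I'$ of the same length and epoch with $\langle G_I^1,G_{I'}^1\rangle\ge9\tau(w)^2$. If it finds one, it sends an *alarm* naming the pair. The server relays the alarm, both windows are polled, and the estimate of larger norm is accepted.

At most one alarm is sent per time step, and ties are broken arbitrarily.

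### C. The Communication Strategy

Each report is clipped to norm $4\kappa DL$ and rounded coordinatewise, with Euclidean error at most $\varepsilon_1/(16\kappa)$. The server rounds its average to the same accuracy, and $\hat g_I$ denotes the rounded vector. An alarm takes $O(\log T)$ bits. Thus every message fits in $b=C_0dL$ bits, for an absolute constant $C_0$.

If the budgets prove too small, the clients switch to *solo mode*. Each then runs the routine on its own data and sends nothing. It treats every window as long, uses $m(w)=1$, and keeps the floor at $\varepsilon_1$.

> **Algorithm 1: MINT**
>
> 1. Set $x\leftarrow0$ and $\varepsilon\leftarrow\varepsilon_1$.
> 2. While $\varepsilon\le\sigma\sqrt{N/T}$ and time remains:
>    - All clients query $x$ until the monitoring routine accepts an estimate $\hat g$.
>    - The server broadcasts $\hat g$, and the clients set $x\leftarrow\mathrm{Proj}_{\mathcal X}(x-\hat g/\kappa)$.
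>    - After every $N$th epoch, set $\varepsilon\leftarrow2\varepsilon$.
> 3. Continue from $x$ in solo mode.

The algorithm does not use $V$. If $N=0$, it starts in solo mode.

## IV. Performance Analysis

Theorems 1, 4 and 5 together prove (1). The lemmas are proved in Appendix B.

### A. Regret Analysis

**Theorem 1.** *MINT satisfies $\mathbb E R(T)\lesssim L^6\,(M\Gamma+\sigma^2S\,\Phi)$.*

*Proof.* Appendix A defines a concentration event $\mathcal E$ whose complement contributes at most $\sigma^2$ to the expected regret. Work on $\mathcal E$ and fix a client. Let $\rho_t=\|x_t-\theta_t\|$ be its error, so that its regret is at most $\frac\kappa2\sum_t\rho_t^2$. Let $P_k$ be the largest error in its $k$th epoch, counting epochs in both modes.

**Lemma 2.** *We have $\sum_kP_k\le3\kappa V$. An epoch completed with floor $\varepsilon$ has $P_k\ge3\varepsilon/(4\kappa)$.*

The next lemma bounds the time spent at each error level.

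**Lemma 3.** *Fix one of the two modes, and let $\delta$ be at least $64$ times the largest floor used in it. Let $w(\delta)$ be the least power of two with $w\,m(w)\ge(1024\kappa L\sigma/\delta)^2$. The number of times in that mode with $\delta<\rho_t\le2\delta$ is $\lesssim w(\delta)V/\delta$.*

Consider first the collaborative mode, and let $\bar\varepsilon$ be its largest floor. Since $w\,m(w)\ge\min\{Mw,\max(w,rw^2)\}$,
$$\delta\,w(\delta)\lesssim\delta+\frac{L^2\sigma^2}{M\delta}+\min\Big\{\frac{L^2\sigma^2}{\delta},\frac{L\sigma}{\sqrt r}\Big\}.$$
Fix $\rho\ge64\bar\varepsilon$, and apply Lemma 3 at the levels $\delta=2^i\rho$. Errors never exceed $\min\{2D,3\kappa V\}$, so at most $L$ levels occur. Summing over them gives
$$\sum_t\rho_t^2\lesssim T\rho^2+\Gamma+\frac{L^2\sigma^2V}{M\rho}+L^2V\min\Big\{\frac{\sigma^2}{\rho},\frac{\sigma}{\sqrt r}\Big\}.$$
Take the better of $\rho=64\bar\varepsilon+(\sigma^2V/T)^{1/3}$ and $\rho=64\bar\varepsilon+(\sigma^2V/(MT))^{1/3}$. Then
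$$\sum_t\rho_t^2\lesssim T\bar\varepsilon^2+\Gamma+L^2\min\Big\{\Lambda,\ \frac{\sigma^2S}{M}+\frac{\sigma V}{\sqrt r}\Big\}.\tag{2}$$
By the definitions of $r$ and $S$,
$$\frac{M\sigma V}{\sqrt r}\lesssim L\sigma^2S\left(\sqrt{\frac{dS}{B_u}}+\sqrt{\frac{MS}{K\sqrt d}}\right).$$
Hence the last term of (2) is $\lesssim L^3\sigma^2S\Phi/M$. The same summation bounds the regret in solo mode by $O(\Gamma+L^2\Lambda)$, because $T\varepsilon_1^2=\sigma^2\le\Gamma$.

It remains to control the floor and the switch to solo mode. Put
$$\bar N=\min\{MB_u/d,\ B_d/d,\ K\},\qquad F=\min\{\Lambda,\ TV^2/\bar N^2\}.$$
If $N=0$, then $\bar N\lesssim L^2$. Since $\Lambda\le TV^2$, this gives $\Lambda\lesssim L^4F$.

Suppose now that $N\ge1$, so that $N\gtrsim\bar N/L^2$. By Lemma 2, every floor reached by doubling is at most $8\kappa^2V/N$. We also have $\bar\varepsilon\le\sigma\sqrt{N/T}$ and the identity
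$$\Lambda=(\sigma^2N)^{2/3}(TV^2/N^2)^{1/3}.\tag{3}$$
Therefore
$$T\bar\varepsilon^2\lesssim\sigma^2+\min\{\sigma^2N,\ TV^2/N^2\}\lesssim\sigma^2+L^4F.$$
If solo mode is entered, then $\sigma\sqrt{N/T}\le8\kappa^2V/N$, and (3) again gives $\Lambda\lesssim L^4F$.

In every case, then, the client's regret is $\lesssim\Gamma+L^3\sigma^2S\Phi/M+L^6F$. Finally, $MF=\sigma^2S\min\{M^{2/3},(S/\bar N)^2\}$. The inequality $\min\{u,v\}\le u^{3/4}v^{1/4}$ gives
$$\min\Big\{M^{2/3},\Big(\frac{dS}{MB_u}\Big)^2\Big\}\le\sqrt{\frac{dS}{B_u}},$$
so $MF\le\sigma^2S\Phi$. Summing over the clients completes the proof. ∎

### B. Communication Cost

**Theorem 4.** *MINT respects all three budgets on every run.*

*Proof.* The collaborative mode uses at most $1+\frac12\log_2N\le L$ floors, and hence at most $NL$ epochs. An alarm always ends its epoch.

A long window has $m(w)\le2rw$, and at most $T/w$ windows of length $w$ are completed. Scheduled polls therefore use at most $2rTL$ messages.

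An alarm at scale $w$ causes at most $1+2m(w)\le3+2rw$ uploads, and $w$ is at most the length of its epoch. Alarms therefore cause at most $3NL+2rT$ uploads. The total number of uploads is at most $4rTL+3NL\le MB_u/b$.

There are at most two broadcasts per epoch, and $2NL\le B_d/b$.

Within an epoch, every long window ends at a multiple of the smallest long length. The number of rounds is thus at most $rT/\sqrt d+NL\le K$. ∎

### C. The Lower Bound

**Theorem 5.** *Even if $V$ is known, $R^*\gtrsim L^{-2}(M\Gamma+\sigma^2S\,\Phi)$.*

*Proof.* All the hard instances have $f_t(x)=\frac12\|x-\theta_t\|^2$ and $\mathcal N(0,\sigma^2I/d)$ noise.

First let $\delta=\min\{V,D\}/2$. For the first $\lfloor V/(2\delta)\rfloor\le T$ steps, take $\theta_t=\pm\delta e_1$ with independent fair signs, and then keep it fixed. Each of these steps costs each client at least $\delta^2/2$ in expectation. Hence $R^*\gtrsim M\Gamma$.

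Four of the terms in $\Phi$ come from instances that change at regular times.

**Lemma 6.** *Let $n$ be an integer with $2SM^{-1/3}\le n\le T$. Then $R^*\gtrsim MTV^2/n^2=\sigma^2S(S/n)^2$ whenever at least one of the following holds:*
$$\text{(a) } n\ge S,\quad\text{(b) } n^4\ge4S^3B_uL/d,\quad\text{(c) } n\ge8B_dL/d,\quad\text{(d) } n\ge16K.$$

The conclusion also holds for $n>T$, since then $MTV^2/n^2\le M\Gamma$. For each condition, take the least integer $n\ge2SM^{-1/3}$ satisfying it. Rounding costs only a constant, because $SM^{-1/3}\ge1$. We obtain
$$R^*\gtrsim L^{-2}\sigma^2S\min\{M^{2/3},a\}\tag{4}$$
for $a=1$, $a=\sqrt{dS/B_u}$, $a=(dS/B_d)^2$ and $a=(S/K)^2$.

The last term comes from rare, brief excursions of the minimizer. No single client can notice them, and so no client raises an alarm.

**Lemma 7.** *Let $n=1000K\le T$, $w=\lfloor T/n\rfloor$ and $\delta=\sigma/(8Lw\sqrt d)^{1/2}$. If $V\le2n\delta$, then $R^*\gtrsim Mw\delta V$.*

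Let $a=\sqrt{MS/(K\sqrt d)}$, so that $\sigma^2Sa=M\sigma V\sqrt{T/(K\sqrt d)}$. If $1000K>T$, then $\sigma^2Sa\lesssim M\sigma V\le M\Gamma$, and (4) holds for this $a$.

Otherwise, $Mw\delta V$ is of order $\sigma^2Sa/\sqrt L$. If $V\le2n\delta$, Lemma 7 gives (4). If $V>2n\delta$, then $Mw\delta V\le MTV^2/n^2\le\sigma^2S(S/K)^2$. In that case (4) follows from condition (d), which loses no logarithm.

Adding these bounds proves the theorem. ∎

### D. A Single Change

Consider Gaussian noise and the instances $f_t(x)=\frac12\|x-\theta_t\|^2$ with $\theta_t=\Delta e_1\mathbf 1\{t>t_0\}$. The size $\Delta\in(0,D]$ is known, and the time $t_0\in\{0,\dots,T\}$ is not. The instance $t_0=T$ is stationary. No budgets are imposed in this subsection.

**Theorem 8.** *Fix $M,d,\sigma,\Delta$ and $C\in(\sigma^2/d,\ M\sigma^2/d)$. Consider the algorithms whose expected regret is at most $C\log T$ for every $t_0$. The least expected number of rounds that they use on the stationary instance is*
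$$T^{\,1-Cd/(M\sigma^2)+o(1)}\qquad(T\to\infty).$$

The proof is in Appendix C. In particular, a leading regret constant that does not grow with $M$ costs $T^{1-O(d/M)}$ rounds.

## V. Conclusion

We determined how uplink bits, downlink bits and rounds jointly limit the cumulative regret of federated learning with a moving optimum. The bit requirement is set by the task of estimating each change. Once $M$ exceeds $\sqrt d$, the round requirement is set by the task of noticing it.

Our bounds differ by logarithmic factors, so they do not decide the logarithmic bit complexity of the stationary problem raised in [1]. We have also not optimized the dependence on $\kappa$. Both are natural next steps, as is the case of clients with different objectives.

## Appendix A: Norm Monitoring Routine

For an interval $I$ and a point $x$, let $\bar g_I$ be the mean of $\nabla f_t(x)$ over $t\in I$. Let $\bar\xi_I$ be the mean noise of client 1 over $I$. The event $\mathcal E$ requires two things.

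1. For every interval, and every client set of the form $\{m\}$ or $\{1,\dots,m\}$, the mean of the $n'$ noise vectors involved has norm at most $\sigma\sqrt{2L/n'}$.
2. For every time $t$, and all disjoint intervals $I,I'\subseteq[t,T]$ of equal length $w$, we have $|\langle v,\bar\xi_{I'}\rangle|\le\|v\|\sigma\sqrt{2L/(dw)}$ for both $v=\bar\xi_I$ and $v=\bar g_I$. Here $\bar g_I$ is evaluated at $x_t^1$.

For the first requirement, apply the sub-Gaussian tail bound to each coordinate. For the second, apply it conditionally on $v$, which is independent of $\bar\xi_{I'}$. A union bound gives
$$\Pr(\mathcal E^c)\le(4dMT^2+4T^4)e^{-L}.$$
Since $R(T)\le2\kappa MTD^2$ always, $\mathcal E^c$ contributes at most $\sigma^2$ to the expected regret.

**Lemma 9.** *On $\mathcal E$, the following hold, with $\tau=\tau(w)$.*

1. *Every estimate satisfies $\|\hat g_I-\bar g_I\|\le\tau/(4\kappa)$.*
2. *Distinct short windows of the same length and epoch satisfy*
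$$|\langle G_I^1,G_{I'}^1\rangle-\langle\bar g_I,\bar g_{I'}\rangle|\le(\|\bar g_I\|+\|\bar g_{I'}\|)\,\tau/\kappa+\tau^2.$$
3. *Every accepted estimate has norm at least $\tau$.*

*Proof.* Reports have norm at most $2\kappa D+\sigma\sqrt{2L}$, so clipping has no effect. The noise in $\hat g_I$ is at most $\sigma\sqrt{2L/(w\,m(w))}\le\tau/(8\kappa)$. The two roundings add at most $\varepsilon_1/(8\kappa)$. This proves part 1.

A short window has $m(w)\le2\sqrt d$, so $\tau^2\ge128\kappa^2L^2\sigma^2/(w\sqrt d)$. Hence $\sigma\sqrt{2L/(dw)}\le\tau/\kappa$, and
$$|\langle\bar\xi_I,\bar\xi_{I'}\rangle|\le2L\sigma^2/(w\sqrt d)\le\tau^2.$$
Expanding the inner product proves part 2.

Part 3 holds by definition for long windows. Suppose an alarm names $I$ and $I'$. If both mean gradients had norm below $2\tau$, part 2 would give $\langle G_I^1,G_{I'}^1\rangle<9\tau^2$. So one of them has norm at least $2\tau$, and part 1 finishes the proof. ∎

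## Appendix B: Proofs of Helper Lemmas

### A. Proof of Lemma 2

Let $V_k$ be the sum of $\|\theta_t-\theta_{t-1}\|$ over the times $t$ in epoch $k$. Suppose this epoch queries $x$ and ends by accepting $\hat g_I$.

By Lemma 9, $\|\hat g_I-\bar g_I\|\le\|\hat g_I\|/(4\kappa)$. Smoothness gives $\|\bar g_I\|\le\kappa P_k$. Therefore
$$\varepsilon\le\|\hat g_I\|\le\tfrac43\kappa P_k,\qquad\|\hat g_I-\bar g_I\|\le P_k/3.$$
The first chain proves the second claim of the lemma.

The function $\frac12\|\cdot\|^2-f_t/\kappa$ is convex and $(1-1/\kappa)$-smooth. For $t\in I$, it follows that
$$\|x-\nabla f_t(x)/\kappa-\theta_t\|\le(1-1/\kappa)P_k.$$
Average over $I$, and let $\bar\theta_I\in\mathcal X$ be the mean of the minimizers. Projection does not increase the distance to $\bar\theta_I$. So the next query is within $(1-\frac2{3\kappa})P_k$ of $\bar\theta_I$.

Every minimizer in epoch $k+1$ is within $V_k+V_{k+1}$ of $\bar\theta_I$. Hence
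$$P_{k+1}\le\Big(1-\frac2{3\kappa}\Big)P_k+V_k+V_{k+1},\qquad P_1\le V_1.$$
Summing gives $\frac2{3\kappa}\sum_kP_k\le2V$. ∎

### B. Proof of Lemma 3

Put $w=w(\delta)$ and $q=\lceil72\kappa^2\rceil$. Throughout the mode, $\tau=\tau(w)\le\delta/64$. Divide each epoch into *runs* of $q$ consecutive windows of length $w$. The last run may be incomplete. Call a run *marked* if it contains a time $s$ with $\delta<\rho_s\le2\delta$.

Consider a complete marked run during which the minimizer travels at most $\delta/(2\kappa)$. We claim that it is the last run of its epoch.

Put $e=x-\theta_s$. For each $t$ in the run, $\|\nabla f_t(x)-\nabla f_t(\theta_t+e)\|\le\delta/2$. Strong convexity and smoothness then show that every window $I$ of the run satisfies
$$\langle\bar g_I,e/\|e\|\rangle\ge\delta/2,\qquad\|\bar g_I\|\le3\kappa\delta.$$
If the windows are long, Lemma 9 gives $\|\hat g_I\|\ge\delta/2-\tau/4\ge\tau$, and an estimate is accepted.

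If they are short, then
$$\sum_{I\ne I'}\langle\bar g_I,\bar g_{I'}\rangle=\Big\|\sum_I\bar g_I\Big\|^2-\sum_I\|\bar g_I\|^2\ge\frac{q^2\delta^2}4-9q\kappa^2\delta^2\ge\frac{q^2\delta^2}8.$$
Some pair therefore has inner product at least $\delta^2/8$. For that pair, Lemma 9 gives
$$\langle G_I^1,G_{I'}^1\rangle\ge\delta^2/8-6\delta\tau-\tau^2\ge9\tau^2,$$
and an alarm is raised. In both cases the epoch ends no later than the run does, which proves the claim.

Consequently, at most $2\kappa V/\delta$ marked runs are not last in their epoch. A marked last run has $P_k>\delta$, so by Lemma 2 there are at most $3\kappa V/\delta$ of those. Each run has at most $qw$ steps. ∎

### C. Proof of Lemma 6

We bound the average regret under a prior, so we may fix the algorithm's random seeds. For our instances, an observation is equivalent to a sample from $\mathcal N(\theta_t,\sigma^2I/d)$, whatever the query.

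Take $n$ blocks of length $w=\lfloor T/n\rfloor$, and put $\delta=V/(2n)$. On block $j$, the minimizer is a constant $\vartheta_j$ with $\|\vartheta_j\|\le\delta$. It stays fixed after time $nw\ge T/2$, and we ignore those later times. The path length is at most $V$. Since $n\ge2SM^{-1/3}$,
$$\delta\le(\sigma^2V/T)^{1/3}\le D,\qquad\gamma:=w\delta^2/\sigma^2\le1/32.$$

Let $Z^m$ be the data of client $m$, and let $\bar x_j^m$ be its mean query in block $j$. By convexity, its regret is at least $\frac w2\sum_j\|\bar x_j^m-\vartheta_j\|^2$. It therefore suffices to prove, for each $m$, that
$$\mathbb E\sum_j\|\bar x_j^m-\vartheta_j\|^2\gtrsim n\delta^2.\tag{5}$$

A transcript of at most $B$ bits is determined by a list of at most $B$ tuples (time, stage, sender, bit). Its entropy is thus at most $BL$. This accounts for all information carried by timing and silence.

**Conditions (a) and (b).** Let $\Pi$ be the uplink transcript, which determines the broadcasts. For each value $\pi$, the event $\{\Pi=\pi\}$ has the form $\bigcap_l\{Z^l\in A_\pi^l\}$. Indeed, it says that each client, given the broadcasts determined by $\pi$, sends exactly its part of $\pi$. So for fixed $\vartheta\in\mathbb R^{nd}$, the clients' data remain independent given $\Pi$.

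The score $U^l$ of $Z^l$ with respect to $\vartheta$ has law $\mathcal N(0,\lambda I_{nd})$, where $\lambda=dw/\sigma^2$. The score of the pair $(Z^m,\Pi)$ is
$$U^m+\sum_{l\ne m}\mathbb E[U^l\mid\Pi].$$
These summands are orthogonal in $L^2$. Indeed, by conditional independence, each cross term equals $\mathbb E\langle U^l,U^{l'}\rangle=0$.

For an event $A$ of positive probability, put $u=\mathbb E[U^l\mid A]$. Jensen's inequality gives
$$e^{\|u\|^2/\lambda}\le\mathbb E\big[e^{\langle u,U^l\rangle/\lambda}\mid A\big]\le e^{\|u\|^2/(2\lambda)}/\Pr(A).$$
Hence $\|u\|^2\le2\lambda\log(1/\Pr(A))$. Applying this to the events $\{Z^l\in A_\pi^l\}$ yields
$$\sum_l\mathbb E\|\mathbb E[U^l\mid\Pi]\|^2\le2\lambda H(\Pi)\le2\lambda MB_uL.$$
Each summand of the score also has second moment at most $nd\lambda$. The Fisher information of $(Z^m,\Pi)$ therefore has trace at most $nd\lambda\mu$, where
$$\mu=\min\{M,\ 1+2MB_uL/(nd)\}.$$

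We use the following form of the van Trees inequality [20]. Give $p$ coordinates independent priors with density $h^{-1}\cos^2(\pi u/(2h))$ on $[-h,h]$. If the Fisher information has trace at most $\mathcal I$, then every estimator has mean squared error at least $p^2/(\mathcal I+\pi^2p/h^2)$.

Taking $p=nd$ and $h=\delta/\sqrt d$, the left side of (5) is at least $n\delta^2/(\gamma\mu+\pi^2)$. Moreover, $\gamma\mu\le S^3\mu/(4Mn^3)$, which is at most $1$ under either (a) or (b). This proves (5).

**Condition (c).** Let $\vartheta_j=\delta s_j/\sqrt d$, where the $s_j$ are independent and uniform on $\{\pm1\}^d$.

For a uniform sign vector $s\in\{\pm1\}^p$, any observation $O$, and any estimator $\hat s(O)$,
$$\mathbb E\|\hat s-s\|^2\ge p-2I(s;O).\tag{6}$$
To see this, note that Pinsker's inequality gives $\mathbb E(\mathbb E[s_i\mid O])^2\le2I(s_i;O)$, and independence gives $\sum_iI(s_i;O)\le I(s;O)$.

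A client's normalized block mean is sufficient for $s_j$. It has the form $Y=\sqrt\gamma\,s_j+W$, with $W\sim\mathcal N(0,I_d)$, and so carries at most $d\gamma/2$ nats about $s_j$. The broadcasts add at most $B_dL$ nats in total. By (6), the left side of (5) is at least
$$\frac{\delta^2}{d}\big(nd(1-\gamma)-2B_dL\big)\ge\frac{n\delta^2}{2}.$$

**Condition (d).** Keep the sign prior, and condition on everything before block $j$. In the *muted run* of this block, each client receives its own data and no broadcasts. Let $A_j$ be the event that the actual run has no round in the block. On $A_j$, the two runs coincide.

Project the mean muted query of client $m$ onto the ball of radius $\delta$. The result depends only on the past and on that client's data in the block. By (6), its mean squared error is at least $(1-\gamma)\delta^2$. Its squared error never exceeds $4\delta^2$. Since projection does not increase the error,
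$$\mathbb E\big[\|\bar x_j^m-\vartheta_j\|^2\mid\text{past}\big]\ge\delta^2\big(1-\gamma-4\Pr(A_j^c\mid\text{past})\big).\tag{7}$$
Finally, $\sum_j\Pr(A_j^c)\le K\le n/16$, and (5) follows. ∎

### D. Proof of Lemma 7

Use $n$ blocks of length $w$, and fix the seeds as before. Here $\gamma=w\delta^2/\sigma^2=1/(8L\sqrt d)\le1/32$. Also $\delta\le\min\{V,D\}/2$, so $J=\lfloor V/(2\delta)\rfloor$ lies in $[1,n]$.

Toss an independent coin for each block, with success probability $p=J/(4n)\le1/4$. The first $J$ successful blocks are *active*. An active block has $\vartheta_j=\delta s_j/\sqrt d$ with fresh uniform signs. Every other block has $\vartheta_j=0$. The path length is at most $2\delta J\le V$.

*Many blocks are quiet.* Let $q_j$ be the probability, given the past, that block $j$ would contain a round if $\vartheta_j=0$. Its coin fails with probability at least $3/4$, independently of the past. Therefore $\sum_j\mathbb Eq_j\le4K/3$.

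Call block $j$ *quiet* if $q_j\le1/100$ and fewer than $J$ earlier coins succeeded. By Markov's inequality, each of these two conditions fails for at most $n/4$ blocks in expectation. Quietness is determined by the past. Hence the expected number of blocks that are both quiet and active is at least $pn/2=J/8$.

*One client cannot detect activity.* Let $P_0$ be the law of one client's data in an inactive block. Let $P_1$ be its law in an active block, averaged over the signs. In terms of the normalized mean $Y$,
$$\log\frac{dP_1}{dP_0}=\sum_{i=1}^d\Big(\log\cosh(\sqrt\gamma\,Y_i)-\frac\gamma2\Big)\le\frac\gamma2\big(\|Y\|^2-d\big).$$
Under $P_1$, we have $Y=\sqrt\gamma\,s+W$. Each of the bounds
$$\langle s,W\rangle\le\sqrt{2dL},\qquad\|W\|^2\le d+2\sqrt{dL}+2L$$
fails with probability at most $e^{-L}$; the second is from [21]. When both hold, $\|Y\|^2-d\le7L\sqrt d$, so the likelihood ratio is at most $e^{7/16}<2$. Thus every event $E$ satisfies
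$$P_1(E)\le2P_0(E)+2e^{-L}\le2P_0(E)+\frac1{100M}.\tag{8}$$

*A quiet active block usually has no round.* Condition on a past for which block $j$ is quiet. The server does not speak unprompted in this block, since otherwise $q_j=1$.

Let $E^m$ be the event that client $m$ sends a message in the muted run. It depends only on that client's data, and $A_j^c=\bigcup_mE^m$. These events are independent when the block is inactive, so
$$\sum_mP_0(E^m)\le-\log(1-q_j)\le0.0101.$$
When the block is active, (8) and a union bound give $\Pr(A_j^c)\le0.0302<1/32$.

By (7), each client therefore incurs expected regret at least $w\delta^2/4$ in a quiet active block. The total is at least $MJw\delta^2/32\gtrsim Mw\delta V$. ∎

## Appendix C: Proof of Theorem 8

Put $c=Cd/(M\sigma^2)\in(1/M,1)$ and $a=d\Delta^2/(2\sigma^2)$. After the change, the log-likelihood ratio of one observation has law $\mathcal N(a,2a)$. Let $\Pr_0$ refer to the stationary instance.

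**Lower bound.** Fix $c<c_1<c_2<1$, and choose $\eta\in(0,1)$ with $(1-\eta)^2c_1>c$. Suppose that, along a sequence of horizons, the expected number of rounds under $\Pr_0$ is at most $T^{1-c_2}$.

Divide time into blocks of length $w=\lceil c_1\log T/a\rceil$. Let $E_j$ be the event that block $j$ contains a round, or a query of norm greater than $\eta\Delta$. The regret guarantee on the stationary instance gives
$$\sum_j\Pr\nolimits_0(E_j)\le T^{1-c_2}+\frac{2C\log T}{\eta^2\Delta^2}.$$
So some complete block has $\Pr_0(E_j)\le T^{-c_2+o(1)}$. Place the change immediately before this block.

The event $E_j$ is the union of $M+1$ events. One says that the server would speak unprompted. The others say that client $m$ speaks, or makes a query of norm greater than $\eta\Delta$, in the muted run. Each depends only on the seeds, the past, and at most one client's data in the block.

After the change, the log-likelihood ratio of one client's block data is $\mathcal N(aw,2aw)$. It exceeds $aw+(aw)^{2/3}$ with probability $o(1)$. Each of the $M+1$ events therefore has probability at most
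$$e^{aw+(aw)^{2/3}}\Pr\nolimits_0(E_j)+o(1)\le T^{c_1-c_2+o(1)}+o(1)=o(1).$$
With probability $1-o(1)$, all queries in the block thus have norm at most $\eta\Delta$. The expected regret is at least
$$(1-o(1))\,Mw\,\frac{(1-\eta)^2\Delta^2}2=(1-o(1))(1-\eta)^2c_1\frac{M\sigma^2}{d}\log T.$$
This exceeds $C\log T$ for large $T$, a contradiction. Letting $c_2\downarrow c$ proves the lower bound.

**Upper bound.** Fix $c_0\in(1/M,c)$. The CUSUM statistic of a data stream is the largest sum of log-likelihood ratios over a suffix of that stream [17]. Before the change, it is at least $h$ with probability at most $e^{-h}$ at any given time. This follows from the maximal inequality for the likelihood-ratio martingale, read backward in time.

Client 1 starts a round whenever its own statistic is at least $c_0\log T$. The clients then upload their data, finely enough for the server to compute the pooled statistic to within $1$. If the computed value is at least $\log T$, the server tells all clients to query $\Delta e_1$ at the next step. At all other steps, they query $0$.

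The stationary instance has at most $T^{1-c_0}$ rounds in expectation. On every instance, the expected regret before the change is $O(1)$.

At $u$ steps after the change, the two statistics are bounded below by variables with laws $\mathcal N(ua,2ua)$ and $\mathcal N(uMa,2uMa)$. Since $c_0>1/M$, Gaussian tail bounds show that the expected number of steps at which either test fails is at most $(1+o(1))c_0\log T/a$. Each such step costs $M\Delta^2/2$.

The expected regret is therefore at most $(1+o(1))c_0(M\sigma^2/d)\log T$, which is below $C\log T$ for large $T$. Letting $c_0\uparrow c$ completes the proof. ∎
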